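# AN EXPANDING CIRCLE IS THE OPTIMAL SEARCH FOR KOOPMAN'S FLEEING TARGET AFTER A LATE START OR IN A SHORT SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A target starts from a circular normal distribution and runs at a known speed on a uniformly random course. Koopman posed the search for this target in 1946. Stone, Brown, Buemi, and Hopkins noted in 1978 that no optimal plan had been found, and computed approximations on a grid.

The problem is solved here in continuous time, with exponential detection and a constant rate of effort, in two cases. In the first, the search starts late, as measured by an explicit inequality. In the second, the positive starting time and the total effort are arbitrary, and the search is sufficiently short. In both cases:

> The unique optimal plan, among all measures, puts the whole effort at each instant on one circle about the datum. The circle expands faster than the target can run, and its radius is determined by two first-order differential equations.

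In these cases no search density is optimal, the classical necessary and sufficient conditions have no solution among densities, and optimal grid plans collapse onto the circle as the grid and time step are refined. Some restriction on the parameters is shown to be necessary.

## CHAPTER I

## INTRODUCTION

The fleeing target is one of the original problems of search theory. Koopman, reference [b], found its location distribution and proposed practical searches that retire from the datum. Chapter IV of reference [a] records that the optimization problem had resisted solution, and treats a four-period version by simulation.

Explicit optimal plans are known for conditionally deterministic motion with a factorable Jacobian (references [c] and [d]). The fleeing target is outside that class, because paths with different courses cross. For such motions, references [e], [f], and [h] give conditions that characterize an optimal search density if one exists. Brown's algorithm, references [a] and [g], solves discrete versions numerically. References [j] and [k] treat a different datum problem, in which the target chooses its motion to evade. We know of no earlier exact solution of Koopman's problem.

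The first section below states the problem, the second defines the plan, and the third gives the results.

### The Search Problem

**Target motion.** The target's position is $X_t=x+vt\omega$. Here $x$ is circular normal about the origin with standard deviation $\sigma$, and $\omega$ is an independent, uniformly distributed unit vector. Search takes place during $[t_0,T]$, where $0<t_0<T$. Effort, measured as swept area, is available at the constant rate $m>0$.

Unless units are displayed, we take $\sigma=v=1$. We write

$$p(x)=\frac1{2\pi}\exp(-|x|^2/2),\qquad a=\frac{m}{2\pi\sigma v}.$$

**Plans.** An *ordinary plan* is a density $\psi(y,t)\ge0$ with $\int\psi(y,t)\,dy=m$ for each $t$. The exposure of a path and the probability of detection are

$$Z(x,\omega)=\int_{t_0}^T\psi(x+t\omega,t)\,dt,\qquad P[\psi]=1-E\exp(-Z). \tag{I-1}$$

More generally, a *plan* is a measure $\psi$ on $\mathbb R^2\times[t_0,T]$ with time marginal $m\,dt$. For each $\omega$, take the image of $\psi$ under $(y,t)\mapsto y-t\omega$, and let $Z(\cdot,\omega)$ be the density of its absolutely continuous part. The singular part is effort spent on a null set of paths. We define $P[\psi]$ as before. For ordinary plans the two definitions agree.

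### The Barrier Equations

We describe a moving circle by its lead $s=r-\tau$, where $r$ is its radius at time $\tau$. The unknowns are $\tau(s)$ and $z(s)$. The latter will be the exposure of a target that is running radially outward when the circle overtakes it. Put

$$r=\tau+s,\qquad q=z/a,\qquad g=qr,\qquad \zeta=qz .$$

For an angle $\theta$, put

$$c=\cos\theta,\qquad \eta=1-c,\qquad j=\frac1{1+g\eta},\qquad \alpha=\tau-\zeta j^2 .$$

Let $\langle\cdot\rangle$ denote the average over $\theta$ with weight proportional to $\exp(r\tau c-zj)$. The *barrier equations* are

$$\frac{d\tau}{ds}=g,\qquad \frac{dz}{ds}=\zeta+w,\qquad\text{where } w=\frac{\langle\alpha c\rangle-r}{\langle j^3\rangle}. \tag{I-2}$$

Their right sides are smooth wherever $g>-1/2$.

A *sweep* is a solution on an interval $[s_0,s_1]$ with $r>0$ and $z>0$ in the interior, and with

$$\tau(s_0)=t_0,\qquad \tau(s_1)=T,\qquad r(s_0)z(s_0)=0,\qquad z(s_1)=0 .$$

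A sweep defines a radius $R(t)$ by $R(\tau(s))=r(s)$. On $(t_0,T)$ we have $R'=1+1/g>1$. The *barrier plan* $\psi^*$ spreads the effort at time $t$ uniformly on the circle $|y|=R(t)$.

### Statement of Results

The first theorem is a test for global optimality. It can be applied for any values of the parameters.

**THEOREM 1.** *Let $\chi=\max\{\zeta,\,|\zeta+3w/2|\}$. Suppose that a sweep satisfies $\tau>\zeta$ and*

$$2(\tau-\zeta)\min\{1,\,1+w/r\}>q\,\bigl(8+\chi^2+2q\zeta+4|w|/r\bigr) \tag{I-3}$$

*for $s_0<s<s_1$. Then its barrier plan is the unique optimal plan. The supremum of $P$ over ordinary plans equals $P[\psi^*]$ and is not attained.*

The next two theorems provide such sweeps.

**THEOREM 2 (late start).** *Let*

$$L=\log(T/t_0),\qquad S=\Bigl(\frac{3mL}{4\pi\sigma v}\Bigr)^{1/3},$$

*and suppose that*

$$\frac{vt_0}{\sigma}\ \ge\ 20\,\max\{1,L\}\,\max\{S,\,2/S\}. \tag{I-4}$$

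*Then there is a sweep satisfying the hypotheses of Theorem 1. Its initial radius lies between $vt_0-1.2\sigma S$ and $vt_0-0.8\sigma S$, and its final radius exceeds $vT$.*

**THEOREM 3 (short search).** *For every $t_0>0$ and every total effort $M>0$ there is a $d_0>0$ with the following property. If $0<T-t_0<d_0$ and $m=M/(T-t_0)$, then there is a sweep satisfying the hypotheses of Theorem 1.*

Chapter II proves Theorem 1, and Chapter III proves Theorems 2 and 3. Chapter IV gives a closed form for the late-start limit, draws consequences for computed plans, and states what remains open.

## CHAPTER II

## OPTIMALITY OF THE BARRIER

In this chapter we fix a sweep satisfying the hypotheses of Theorem 1. The first section reduces the theorem to a comparison of circular means. The second shows that a certain Laplacian changes sign exactly once on each circle of a nested family. The third uses this to make the comparison, and the fourth completes the proof.

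### Reduction to Circular Means

By symmetry it suffices to calculate the exposure for the course $e_1=(1,0)$. Let $C(t,r)$ and $B(t,r)$ be the circle and disc with center $-te_1$ and radius $r$. A target with this course is at distance $r$ from the datum at time $t$ exactly when its starting point lies on $C(t,r)$.

On any such circle we write $x=-te_1+rN$, with $N=(\cos\theta,\sin\theta)$, and use $c$ and $\eta$ as above. A *front arc* is an arc of the form $\{c\ge c_0\}$. Arc length is denoted by $dl$.

Let $C_s=C(\tau(s),r(s))$. For fixed $x$, the quantity $r(s)-|x+\tau(s)e_1|$ increases at rate at least $(1+g)-g=1$. The circles $C_s$ are therefore strictly nested. They fill the region $\Omega$ between

$$B_0=B(t_0,r_0)\quad\text{and}\quad B_1=B(T,r_1),\qquad r_i=r(s_i).$$

The normal velocity of $C_s$ with respect to $s$ is $1+g\eta=1/j$. Hence

$$dx=(r/j)\,ds\,d\theta,\qquad \nabla s=jN,\qquad \operatorname{div}N=1/r. \tag{II-1}$$

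The effort in $ds\,d\theta$ is $ag\,ds\,d\theta$, and the first coordinate of $x$ is $x_1=s-r\eta$. The exposure under $\psi^*$ is thus

$$Z^*=zj=\frac{a}{a/z+s-x_1}\quad\text{in }\Omega, \tag{II-2}$$

and it is zero outside the closure of $\Omega$. Define

$$f=p\exp(-Z^*),\qquad D(t,r)=\text{the mean of } f \text{ over } C(t,r),\qquad \lambda(t)=D(t,R(t)).$$

The end conditions of a sweep make $f$ continuous. The value $D(t,|y|)$ is the density of the event that the target is at $y$ at time $t$ and escapes the entire search.

Let $\psi$ be any finite measure on $\mathbb R^2\times[t_0,T]$, and let $Z$ be its exposure. Averaging the definition of $Z$ over courses gives

$$E[\exp(-Z^*)Z]\le\int D(t,|y|)\,d\psi,$$

with equality for $\psi^*$. By convexity, $\exp(-Z)\ge\exp(-Z^*)(1-Z+Z^*)$. Therefore

$$P[\psi^*]-P[\psi]\ \ge\ m\int_{t_0}^T\lambda(t)\,dt-\int D(t,|y|)\,d\psi . \tag{II-3}$$

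This is the sufficiency argument of Chapter VI of reference [a], credited there to Wagner, in the form used for Washburn's bound (reference [i]). The substance of Theorem 1 is the following.

**PROPOSITION.** *If $t_0<t<T$ and $r\ne R(t)$, then $D(t,r)<\lambda(t)$.*

We shall need some classical facts about $u(\kappa)=I_1(\kappa)/I_0(\kappa)$, the mean of $c$ under the weight $\exp(\kappa c)$.

**LEMMA 1.** *On $(0,\infty)$ the function $u$ increases, $u(\kappa)/\kappa$ decreases strictly from $1/2$, and*

$$1-u^2\le 2u/\kappa,\qquad 1-u\le1/\kappa .$$

*Proof.* Integration by parts shows that $u/\kappa$ is the mean of $\sin^2\theta$. In this mean the weight may be replaced by $\cosh(\kappa|c|)$. These weights have a strictly increasing likelihood ratio in $|c|$, so the mean decreases strictly. Also, $u'$ is the variance of $c$, which is $1-u/\kappa-u^2$. Thus $u'>0$, and $u'\le u/\kappa$ is the first inequality. Dividing that inequality by $1+u$ gives the second. ∎

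### The Sign of the Laplacian

**LEMMA 2.** *For $s_0<s<s_1$ we have $\int_{C_s}\Delta f\,(r/j)\,d\theta=0$. Moreover, $\Delta f/(fj^4)$ is a strictly increasing function of $\eta$ on $C_s$.*

*Proof.* Primes denote derivatives in $s$. Differentiating (II-2) and using $z'=\zeta+w$, we obtain

$$\nabla Z^*=\zeta j^2e_1+wj^3N,\qquad \nabla\log f=\alpha e_1-\beta N,\qquad \beta=r+wj^3. \tag{II-4}$$

The flux of $\nabla f$ through $C_s$ is a positive multiple of $\langle\alpha c-\beta\rangle$, which vanishes by the definition of $w$. The divergence theorem and (II-1) now give the first assertion.

Since $j=Z^*/z$ and $1-j=g\eta j$,

$$\partial_Nj=\frac{\zeta j^2c+wj^3-z'j^2}{z}=-j^2\eta\,(q+wrj/a).$$

Taking the divergence of $\nabla Z^*$, and recalling that $\zeta j^2=(Z^*)^2/a$, we find

$$\Delta Z^*=2qj(\zeta j^2+wj^3c)+w'j^4-3wj^4\eta\,(q+wrj/a)+wj^3/r .$$

Put $k=1/j=1+g\eta$ and $\delta=\alpha-\beta$. Then $|\nabla\log f|^2=\delta^2+2\alpha\beta\eta$, and $\Delta f/f=|\nabla\log f|^2-2-\Delta Z^*$. Up to a term depending only on $s$,

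$$H:=\frac{\Delta f}{fj^4}=k^4\delta^2+2k^4\alpha\beta\eta-2k^4+(4qw-2q\zeta g)\eta+\frac{3w^2r}{a}\,\eta j. \tag{II-5}$$

We bound the derivatives of these terms with respect to $\eta$.

For the first term, $\partial_\eta\delta=2gj^3\xi$, where $\xi=\zeta+\tfrac32wj$ satisfies $|\xi|\le\chi$. Completing the square gives

$$\partial_\eta(k^4\delta^2)=4gk^3(\delta^2+\delta j^2\xi)\ge-gj\xi^2\ge-g\chi^2 .$$

For the second term, (I-3) forces $r+w>0$. Thus

$$k^4\alpha\beta\eta=(k\eta)\cdot\alpha\cdot(rk^3+w)$$

is a product of three nonnegative nondecreasing functions. Differentiating only the first factor shows that its derivative is at least $(\tau-\zeta)k^3\min\{r,r+w\}$.

The last term of (II-5) is nondecreasing. Altogether,

$$\partial_\eta H\ge k^3\bigl[2(\tau-\zeta)\min\{r,r+w\}-8g\bigr]-g\chi^2-4q|w|-2q\zeta g .$$

Since $k\ge1$ and $g=qr$, this is positive by (I-3). ∎

### Proof of the Proposition

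Fix $t\in(t_0,T)$ and write $R=R(t)$. Let $\hat r>0$ be a competing radius, $\hat r\ne R$. Set

$$\rho(x)=|x+te_1|,\qquad K=\log\max\{\rho,R\}-\log\max\{\rho,\hat r\}.$$

By (II-4), $f$ is Lipschitz. Polar coordinates about $-te_1$ give

$$2\pi\,[\lambda(t)-D(t,\hat r)]=-\int\nabla K\cdot\nabla f\,dx .$$

We apply Green's identity on $\Omega$. On a circle where $z=0$, equations (I-2) and (II-4) give the one-sided derivative $\partial_Nf=\tau(c-u(r\tau))p$. Consequently

$$2\pi\,[\lambda(t)-D(t,\hat r)]=\int_\Omega K\Delta f\,dx+J_0+J_1, \tag{II-6}$$

where, with $u_0=u(r_0t_0)$ and $u_1=u(r_1T)$,

$$J_0=\int_{\partial B_0}Kt_0(c-u_0)p\,dl-\int_{B_0}\nabla K\cdot\nabla p\,dx,$$

$$J_1=-\int_{\partial B_1}KT(c-u_1)p\,dl-\int_{\mathbb R^2\setminus B_1}\nabla K\cdot\nabla p\,dx .$$

If $r_0=0$, then (II-6) holds with $J_0=0$. To see this, apply Green's identity outside $C_s$ and let $s\downarrow s_0$. The inner boundary term tends to zero because $\nabla f$ is bounded.

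We show that the first term of (II-6) is positive and the other two are nonnegative.

**The swept region.** As a function of $\rho$, $K$ is nonincreasing on $[0,R]$ and nondecreasing on $[R,\infty)$. On $C_s$,

$$\rho^2=r^2+(t-\tau)^2+2r(t-\tau)c .$$

If $\tau<t$, then $\rho<R$ by nesting, and $\rho$ decreases with $\eta$. If $\tau>t$, then $\rho>R$, and $\rho$ increases with $\eta$. In both cases $K$ is nondecreasing in $\eta$.

By Lemma 2, $\Delta f$ changes sign on $C_s$ from negative to positive at a single value $\eta_*$, and

$$\int_{C_s}K\Delta f\,\frac rj\,d\theta=\int_{C_s}\bigl(K-K(\eta_*)\bigr)\Delta f\,\frac rj\,d\theta\ge0 .$$

For $\tau$ close to $t$ on one side, $C_s$ lies in the open annulus between $\rho=R$ and $\rho=\hat r$. There the inequality is strict. Thus $\int_\Omega K\Delta f>0$.

**The inner disc.** Suppose $r_0>0$. If $\hat r>R$, then $K$ is constant on $B_0$, and $J_0=0$. So let $\hat r<R$.

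For $0<r\le r_0$, let $\mu_r$ be the probability measure proportional to $p\,dl$ on $C(t_0,r)$. Its angular weight is $\exp(rt_0c)$. Put

$$A(r)=\int_{C(t_0,r)}p\,dl,\qquad F(r)=\int_{B(t_0,r)}\Delta p\,dx=A(r)\,[t_0u(rt_0)-r].$$

Since $z(s_0)=0$, we have $t_0u_0-r_0=z'(s_0)\ge0$. By Lemma 1, $F\ge0$ on $(0,r_0]$. Green's identity gives $J_0=J(r_0)$, where

$$J(r)=\int_{B(t_0,r)}K\Delta p\,dx-F(r)\mu_r(K),\qquad J(0+)=0 .$$

Using $\Delta p=(|x|^2-2)p$, we have for almost every $r$

$$J'(r)=A(r)\operatorname{Cov}_{\mu_r}(K,|x|^2)-F(r)\bigl[t_0\operatorname{Cov}_{\mu_r}(K,c)+\mu_r(\partial_NK)\bigr].$$

Both $K$ and $|x|^2$ are nonincreasing in $c$. The first covariance is therefore nonnegative and the second is nonpositive. Next,

$$\partial_NK=-\frac{r+(t-t_0)c}{\rho^2}\,\mathbf 1\{\rho>\hat r\}.$$

This is nonpositive for $c>c_*=-r/(t-t_0)$ and nonnegative for $c<c_*$. Hence

$$\int\partial_NK\exp(rt_0c)\,d\theta\le\exp(rt_0c_*)\int\partial_NK\,d\theta\le0 .$$

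The last inequality holds because $K$ is superharmonic in $B(t,R)$. It follows that $J'\ge0$, and so $J_0\ge0$.

**The exterior.** If $\hat r<R$, then $K$ vanishes outside $B(t,R)$, and $J_1=0$. So let $\hat r>R$.

Since $z'(s_1)\le0$, we have $Tu_1\le r_1$. By Lemma 1,

$$T^2-r_1^2\le T^2(1-u_1^2)\le 2Tu_1/r_1\le2. \tag{II-7}$$

Writing $K=-\int_R^{\hat r}\mathbf 1_{B(t,r)}\,dr/r$, we obtain

$$J_1=\int_R^{\hat r}\Bigl[\int_{\partial B_1\cap B(t,r)}T(c-u_1)p\,dl-\int_{C(t,r)\setminus B_1}\partial_Np\,dl\Bigr]\frac{dr}r . \tag{II-8}$$

We show that the bracket is nonnegative. Both $B(t,r)$ and $B_1$ contain $B(t,R)$, so there are three cases.

(1) If $B(t,r)\subset B_1$, the bracket is zero.

(2) If $B(t,r)\supset B_1$, the first integral is zero and the second has the sign of $tu(rt)-r$. By Lemma 1, $tu(rt)/r\le Tu_1/r_1\le1$.

(3) Otherwise the circles cross at two points $x^\pm$, and both arcs in (II-8) are front arcs ending at these points. For $t\le h\le T$, let $\Gamma_h$ be the front arc joining $x^\pm$ on the circle centered at $-he_1$. Let $r_h$ be its radius, and let $c_h$ be the value of $c$ at its ends. The flux of $\nabla p$ through $\Gamma_h$ is

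$$\Psi(h)=\int_{\Gamma_h}(hc-r_h)p\,dl .$$

The second integral in the bracket is $\Psi(t)$. The first is nonnegative, because the weighted mean of $c$ on a front arc is at least $u_1$. It is also at least $\Psi(T)$, because $Tu_1\le r_1$. It therefore suffices to show that $\Psi(h)>0$ implies $\Psi'(h)\ge0$.

The normal velocity of $\Gamma_h$ is $c_h-c$, so the divergence theorem gives

$$\Psi'(h)=\int_{\Gamma_h}(2-|x|^2)(c-c_h)p\,dl .$$

If $\Psi(h)>0$, the mean of $hc$ on $\Gamma_h$ under $p\,dl$ exceeds $r_h$. The same is then true under $(c-c_h)p\,dl$. Since $|x|^2=r_h^2+h^2-2r_hhc$, the mean of $|x|^2$ under the latter weight is less than

$$h^2-r_h^2=-|x^+|^2-2hx_1^+ .$$

The right side is affine in $h$. It is nonpositive at $h=0$ and at most $2$ at $h=T$, by (II-7). Hence it is at most $2$ throughout, and $\Psi'(h)\ge0$.

This proves $J_1\ge0$, and with it the Proposition for $\hat r>0$. As $\hat r\downarrow0$, the positive contribution from circles $C_s$ close to $C(t,R)$ does not change. The strict inequality therefore persists at $\hat r=0$. ∎

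### Proof of Theorem 1

For a plan $\psi$, the right side of (II-3) is $\int[\lambda(t)-D(t,|y|)]\,d\psi$. By the Proposition, $\psi^*$ is optimal, and every optimal plan is carried by the surface $|y|=R(t)$.

Strict convexity shows that an optimal plan also has $Z=Z^*$ almost everywhere. Since $Z^*$ accounts for the whole effort, the two plans have the same image under $(y,t)\mapsto y-t\omega$ for almost every $\omega$. This map is one-to-one on the surface, so the plans coincide.

Finally, convolve $\psi^*$ in space with a smooth, compactly supported approximate identity. This gives bounded, continuous ordinary plans. Their exposures converge to $Z^*$ in $L^1(dx)$ for each course, so their detection probabilities converge to $P[\psi^*]$. No ordinary plan attains this value, by uniqueness. ∎

## CHAPTER III

## CONSTRUCTION OF THE SWEEP

We obtain sweeps by varying the initial point of (I-2) until the solution ends at time $T$. The first section treats the late start and the second the short search.

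### Proof of Theorem 2

Since $j^2-j^3=g\eta j^3$, the second barrier equation can be written as

$$z'=-\frac{s+\varepsilon}{\gamma},\qquad \gamma=\langle j^3\rangle,\qquad \varepsilon=\langle\eta(\alpha+\zeta gj^3)\rangle. \tag{III-1}$$

Suppose $r>0$, $z\ge0$, and $\tau>\zeta$. The logarithm of the angular weight has derivative $-r\alpha\le-r(\tau-\zeta)$ with respect to $\eta$. A comparison of likelihood ratios gives $\langle\eta\rangle\le1-u(r(\tau-\zeta))$. With Lemma 1, this yields

$$\langle\eta\rangle\le\frac1{r(\tau-\zeta)},\qquad 1-3g\langle\eta\rangle\le\gamma\le1,\qquad 0<\varepsilon\le(\tau+\zeta g)\langle\eta\rangle. \tag{III-2}$$

Let $0.8S\le b\le1.2S$, and start the solution at $s_0=-b$, $\tau=t_0$, $z=0$. Put $Y=b^2/(at_0)$. Since $a=2S^3/(3L)$, condition (I-4) gives

$$b/t_0\le0.06,\qquad 1/t_0\le b/32,\qquad Y\le0.054,\qquad b^2Y\le0.156. \tag{III-3}$$

**Bounds on the solution.** We claim that

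$$0\le\varepsilon\le b/8,\qquad \gamma\ge4/5 \tag{III-4}$$

until $z$ returns to zero. At the start these inequalities are strict, by (III-2), and $z'>0$.

Consider any initial interval on which $z\ge0$ and (III-4) holds. There $r$ and $\tau$ increase. Write $s_+=\max\{s,0\}$, $s_-=\max\{-s,0\}$, and $y=s+b/8$. Integrating (III-1) gives

$$\tfrac12\bigl(\tfrac78b\bigr)^2-\tfrac12y_-^2-\tfrac58y_+^2\ \le\ z\ \le\ \tfrac58b^2-\tfrac58s_-^2-\tfrac12s_+^2. \tag{III-5}$$

In particular,

$$z\le\tfrac58b^2,\qquad -b\le s\le1.12b,\qquad 0.94\le r/\tau\le1.07,\qquad -1.56b\le z'\le1.25b .$$

Let $\ell=\log(\tau/t_0)$. Then $\ell'=rz/(a\tau)$ and $\zeta'=2z'(\tau/r)\ell'$, so $\zeta\le2.7b\ell$. Also,

$$|\zeta+\tfrac32w|=|\tfrac32z'-\tfrac12\zeta|\le2.7b\,(1+\ell/2).$$

Maximizing over $\ell\ge0$, we obtain

$$\zeta\exp(-\ell)\le b,\qquad \zeta^2\exp(-\ell)\le4b^2,\qquad \chi^2\exp(-\ell)\le7.29b^2. \tag{III-6}$$

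These bounds and (III-3) give

$$\zeta/\tau\le0.06,\qquad q/\tau\le\tfrac58Y\exp(-\ell)\le0.034\exp(-\ell). \tag{III-7}$$

Now (III-2) gives $g\langle\eta\rangle\le0.037\exp(-\ell)$. Therefore

$$\gamma\ge0.88,\qquad 0<\varepsilon\le\frac1{0.94^2\,t_0}+0.037b<0.08b .$$

These inequalities are strictly stronger than (III-4), so the claim follows by continuity. The solution stays in a compact set until it reaches a first zero $s_1>s_0$ of $z$. The lower bound in (III-5) shows that $s_1>0$, and hence $z'(s_1)<0$.

**Matching the horizon.** Both zeros of $z$ are simple, so $\tau(s_1)$ depends continuously on $b$. Integrating the positive parts of the bounds in (III-5) gives

$$0.423\,b^3\le\int_{s_0}^{s_1}z\,ds\le0.89\,b^3 .$$

Since $a\,\ell(s_1)=\int(r/\tau)z\,ds$,

$$0.397\,b^3\le a\,\ell(s_1)\le0.96\,b^3 .$$

Thus $a\,\ell(s_1)$ is less than $2S^3/3=aL$ when $b=0.8S$, and greater when $b=1.2S$. Some intermediate $b$ gives $\tau(s_1)=T$.

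**Verification of (I-3).** We have $|w|/r\le(1.56b+\zeta)/r\le0.17$. The left side of (I-3), divided by $\tau$, is at least $2(0.94)(0.83)>1.56$. For the right side we use (III-3), (III-6), (III-7), and $q^2=\zeta/a$:

$$\frac q\tau\Bigl(8+\frac{4|w|}r\Bigr)\le0.30,\qquad \frac{q\chi^2}\tau\le\tfrac58(7.29)\,b^2Y\le0.72,\qquad \frac{2q^2\zeta}\tau=\frac{2\zeta^2}{a\tau}\le8Y\le0.44 .$$

These add to at most $1.46$, so (I-3) holds. ∎

### Proof of Theorem 3

Put $\nu=1/a=2\pi(T-t_0)/M$ and $V=a(\tau-t_0)$. The barrier equations become

$$V'=rz,\qquad z'=\zeta+w,\qquad\text{with }\ \tau=t_0+\nu V,\quad q=\nu z .$$

This system is smooth at $\nu=0$. We need a sweep that ends with $V=M/2\pi$.

Regard $w$ as a function of $(r,\tau,z,\nu)$. At $r=0$ the angular weight is uniform and $\alpha$ is constant, so $w=0$. Hence $w/r$ is smooth, including at $r=0$.

**The limiting system.** At $\nu=0$,

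$$z'=t_0u(rt_0)-r=\frac d{dr}\log p_{t_0}(r),\qquad p_t(r)=\frac1{2\pi}\exp\Bigl(-\frac{r^2+t^2}2\Bigr)I_0(rt). \tag{III-8}$$

Here $p_t$ is Koopman's location density. By Lemma 1, $w/r$ decreases strictly from $t_0^2/2-1$. Let $r_*$ be its zero if $t_0>\sqrt2$, and put $r_*=0$ otherwise. Then $p_{t_0}$ increases up to $r_*$ and decreases afterward.

Take the initial values $(r,z)=(h_-,h_+)$ and $V=0$, where $h>-r_*$ is a parameter. At $\nu=0$ the solution is

$$z=\log(p_{t_0}(r)/\Lambda),\qquad \Lambda=p_{t_0}(h_-)\exp(-h_+).$$

This is the classical allocation for a stationary target (reference [c]). It ends at a simple zero beyond $r_*$. As $h$ increases, $\Lambda$ falls from $\max p_{t_0}$ to $0$, and the final value of $V$ rises continuously from $0$ to $\infty$. Choose a compact interval $I$ of values of $h$ whose endpoints give final values strictly below and strictly above $M/2\pi$.

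**Small $\nu$.** The solutions converge uniformly for $h\in I$ as $\nu\to0$. We must check that $z$ stays positive until its final zero.

If $r_*>0$, choose $\bar r<r_*$ larger than all the initial radii. For small $\nu$, the smooth function $w/r$ is positive along the solutions while $r\le\bar r$. Thus $z'>0$ for $0<r\le\bar r$.

From $\bar r$ onward, or from the start if $r_*=0$, the limiting solution is positive until its simple final zero. The same holds for small $\nu$, and the final value of $V$ is continuous in $(h,\nu)$. Some $h\in I$ therefore gives a sweep ending at $T$.

Finally, $q$ and $\zeta$ tend uniformly to zero, while $w$ and $w/r$ remain bounded. Also, $1+w/r$ tends to $t_0u(rt_0)/r$, which is bounded below by a positive constant on bounded intervals. Thus $\tau>\zeta$ and (I-3) hold for small $\nu$. ∎

## CHAPTER IV

## CONSEQUENCES

The first section gives the late-start limit in closed form. The second relates the barrier to the computations of reference [a]. The third lists what has not been settled.

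### The Late-Start Limit

**COROLLARY 1.** *Hold $S$ and $L$ fixed and let $vt_0/\sigma\to\infty$. Then, uniformly on $[t_0,T]$,*

$$\frac{R(t)-vt}{\sigma}=2S\sin\Bigl[\frac13\arcsin\Bigl(\frac{2\log(t/t_0)}{L}-1\Bigr)\Bigr]+o(1).$$

*If $\Phi$ is the standard normal distribution function, then*

$$P[\psi^*]\to2\Phi(S)-1-2S\,\Phi'(S).$$

*Proof.* By (III-2) and the bounds of Chapter III, $\varepsilon\to0$, $\gamma\to1$, and $r/\tau\to1$ uniformly. Hence $z=(b^2-s^2)/2+o(1)$, and the horizon condition forces $b\to S$. Integrating $\ell'$ gives

$$\ell/L=\tfrac14\bigl(2+3s/S-(s/S)^3\bigr)+o(1).$$

Solving this cubic gives the first formula.

For a fixed starting point $x$ that is swept, we have $s\to x_1$ and $g\eta\to0$. Thus $Z^*(x)\to(S^2-x_1^2)_+/2$ almost everywhere. Bounded convergence gives the second formula. ∎

**Example.** Let $\sigma=1$ mile, $v=10$ knots, $t_0=3$ hours, $T=8$ hours, and $m=120$ square miles per hour. Then $L\approx0.98$ and $S\approx1.41$, and (I-4) holds. The limiting formulas give a circle that starts about 1.4 miles inside the circle $|y|=vt$ and ends about 1.4 miles outside it. They give a detection probability of about 0.43.

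The optimal plan begins at the inner edge of the band that it will search, away from the most probable positions. Its advantage in probability is nevertheless small when the start is very late. The ordinary plan proportional at each time to $(S^2-(|y|-t)^2)_+$ has the same limiting exposure.

### Computed Plans

Theorem 1′ of reference [a] characterizes optimal bounded search densities in continuous time. Under the hypotheses of Theorem 2 or Theorem 3, no density can satisfy its conditions, since such a density would be optimal. The discrete problems do have solutions, and these behave as follows.

**COROLLARY 2.** *Assume the hypotheses of Theorem 1. Search at the times $t_0+h,\,t_0+2h,\ldots,T$, with effort $mh$ at each time, and require each allocation to be constant on the cells of a square grid of side $d$. Let $\psi_{h,d}$ be optimal in this class for the exact target distribution. As $h,d\to0$, we have $P[\psi_{h,d}]\to P[\psi^*]$. The effort placed farther than any fixed positive distance from the circle $|y|=R(t)$ tends to zero.*

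*Proof.* Discretize one of the continuous, compactly supported plans used in the proof of Theorem 1. The exposures converge as Riemann sums. It follows that $\liminf P[\psi_{h,d}]\ge P[\psi^*]$.

Since $\lambda$ is continuous, (II-3) gives

$$P[\psi^*]-P[\psi_{h,d}]\ge\int[\lambda(t)-D(t,|y|)]\,d\psi_{h,d}-o(1).$$

The integrand is nonnegative, so the probabilities converge and the integral tends to zero. The function $D$ is continuous and vanishes at spatial infinity. By the Proposition, the integrand therefore has a positive lower bound when $t$ lies in a compact subset of $(t_0,T)$ and $y$ stays a fixed distance from the circle. The effort at the remaining times can be made arbitrarily small. ∎

### Outstanding Problems

The results do not cover all values of the parameters, and a circle that outruns the target is not always optimal. Suppose $T\le\sqrt2$, so that $p_t(r)$ is strictly decreasing in $r$. Any such circle has $R(t)\ge t-t_0$, and hence

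$$P\le EZ\le m\int_{t_0}^Tp_t(t-t_0)\,dt .$$

For uniform search of a fixed small disc about the datum, the limit of $P/m$ as $m\to0$ is as close as we please to $\int p_t(0)\,dt$, which is larger. The form of the optimum for such early, weak searches remains open.

The constant in (I-4) has not been optimized. Example 1 in Chapter IV of reference [a] starts too early for Theorem 2, and we have not determined whether its continuous-time version is solved by a single barrier. Elliptical datum errors and uncertain target speeds are also open.
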